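# First-Order Versus Global Regret in Distributed Online Nonconvex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a network of agents facing arbitrarily varying smooth nonconvex losses can keep two regrets small at once. One is the first-order network regret based on the variational inequality. The other is the global regret against the best fixed decision. For time-varying directed graphs, we propose two algorithms that compress every observation to one bit, for one-point and two-point bandit feedback, respectively. With two-point feedback in dimension $p$, we determine the entire trade-off up to logarithmic factors. Over $T$ iterations, first-order regret $\tilde{\mathcal O}(T^\theta)$ and global regret $\tilde{\mathcal O}(T^\sigma)$ are jointly attainable if and only if $\theta\ge1/2$ and $\sigma\ge\max\{1/2,\,p/(p+2),\,1-2\theta/p\}$. Hence one algorithm can be optimal for both metrics exactly when $p\le2$. We also determine the trade-off when the second query is not charged, and the threshold is the same. With one-point feedback, we determine it for $p\ge4$ and $\theta\ge3/4$.

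**Index Terms**—Bandit feedback, compressed communication, distributed online optimization, global regret, lower bounds, nonconvex optimization.

## I. Introduction

In distributed online optimization, $n$ agents repeatedly choose decisions from a convex set $\mathbb X\subseteq\mathbb R^p$. At iteration $t$, agent $i$ commits to $x_{i,t}$ and then learns something about its private loss $f_{i,t}$. With $f_t=\frac1n\sum_if_{i,t}$, the classical performance metric is
$$\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathbb X}\sum_{t=1}^Tf_t(x).$$
We call it the *global regret*. For convex losses it is well understood, even under compressed communication; see, e.g., [3], [4].

For nonconvex losses, the authors of [2] replace this metric by a *first-order regret* derived from the variational inequality. The authors of [1] bound that regret under bandit feedback, compressed communication, time-varying graphs and time-varying constraints. Without inequality constraints, their rates are $\mathcal O(T^{3/4})$ for one-point feedback and $\mathcal O(\sqrt T)$ for two-point feedback. Other stationarity metrics are studied in [5]–[7]. However, agents resting at a spurious local minimizer of a fixed loss have zero first-order regret and linear global regret. This matters in low-dimensional tasks such as the planar localization example of [1], where the global minimizer is the object of interest. *Can one bandit algorithm make both regrets sublinear?* (Question 1)

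Global regret alone is sublinear in every fixed dimension. One-point feedback gives the exponent $(p+1)/(p+2)$ for adversarial Lipschitz losses [8], [9], and $(p+2)/(p+4)$ for a fixed smooth loss observed in noise [10]. These studies do not bound first-order regret. Alternating between a local and a global method does not help, since each may incur linear regret in the other metric. Several kinds of regret can be controlled together by playing a stationary distribution [11], [12], but these methods evaluate the loss at unplayed points. *Under bandit feedback, are the optimal rates for the two metrics compatible?* (Question 2)

Bandit algorithms are known to pay for favoring one arm [13] and for adapting to unknown smoothness [14], [15]. Those results compare one metric across arms or function classes, whereas we compare two metrics on one class. *If the optimal rates conflict, what is the exact trade-off?* (Question 3)

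To our knowledge, these questions have not been studied. Our contributions are as follows.

- We propose two algorithms that draw a point from a global search distribution and slide it, for a random time, toward a gradient descent iterate. The sliding makes the two regrets balance each other. The main technical step, Lemma 4, shows that it costs only a logarithmic factor in exploration.
- We show in Theorems 1 and 2 that both regrets are sublinear against an adaptive adversary, which answers Question 1. With two-point feedback and $p\le2$, both are $\tilde{\mathcal O}(\sqrt T)$.
- We show in Theorem 3 that the two-point trade-off is optimal, which answers Questions 2 and 3. For $p\ge3$, first-order regret $\mathcal O(\sqrt T)$ forces global regret $\Omega(T^{1-1/p})$, although the best global exponent is $1-2/(p+2)$. Theorem 4 gives the exact trade-off when the second query is free.

Unlike [1], we do not treat inequality constraints, and our constants may be exponential in $p$. TABLE I compares the results.

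**TABLE I.** Regret bounds for nonconvex losses, omitting logarithmic factors.

| Reference | Losses | Feedback | First-order regret | Global regret |
|---|---|---|---|---|
| [2] | Smooth, time-varying | Gradient | $\sqrt T$ | No bound |
| [1] | Smooth, time-varying | One-point | $T^{3/4}$ | No bound |
| [1] | Smooth, time-varying | Two-point | $\sqrt T$ | No bound |
| [9] | Lipschitz, time-varying | One-point | No bound | $T^{(p+1)/(p+2)}$ |
| [10] | Smooth, fixed | Noisy one-point | No bound | $T^{(p+2)/(p+4)}$ |
| This paper, $p\ge4$ | Smooth, time-varying | One-point | $T^\theta$, $\frac34\le\theta\le\frac{p+2}{p+4}$ | $T^{1-2\theta/(p+2)}$, tight |
| This paper, $p\le2$ | Smooth, time-varying | Two-point | $\sqrt T$ | $\sqrt T$, tight |
| This paper, $p\ge3$ | Smooth, time-varying | Two-point | $T^\theta$, $\frac12\le\theta\le\frac p{p+2}$ | $T^{1-2\theta/p}$, tight |

Section II formulates the problem. Sections III and IV treat one-point and two-point feedback. Section V gives a worst-case example and the resulting lower bounds, and Section VI concludes. The proofs are collected in the Appendix.

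**Notations:** $[n]=\{1,\dots,n\}$. The Euclidean unit ball and sphere in $\mathbb R^p$ are $\mathbb B$ and $\mathbb S$, and $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$. For a measure $\mu$, we write $\mu[\phi]=\int\phi\,d\mu$. We set $0/0=0$. The positive constants $C$ and $c$, and those hidden in $\mathcal O$, depend only on $p$, $n$ and the constants $r$, $B$ below. The notation $\tilde{\mathcal O}$ also hides powers of $\log T$.

## II. Problem Formulation

Let $T\ge2$ and $k\in\{1,2\}$. At iteration $t$, the agents first communicate over a directed graph $\mathcal G_t=([n],\mathcal E_t)$. Agent $i$ then chooses $k$ points $x^1_{i,t},\dots,x^k_{i,t}\in\mathbb X$ simultaneously and observes $f_{i,t}$ at these points. The adversary may choose the losses of iteration $t$ using everything that happened in earlier iterations. The two metrics are
$$\text{Net-Reg}(T)=\frac1{nk}\sum_{i=1}^n\sup_{x\in\mathbb X}\sum_{t=1}^T\sum_{s=1}^k\langle\nabla f_t(x^s_{i,t}),x^s_{i,t}-x\rangle,\tag{1}$$
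$$\text{Glo-Reg}(T)=\frac1{nk}\sum_{i=1}^n\sum_{t=1}^T\sum_{s=1}^kf_t(x^s_{i,t})-\min_{x\in\mathbb X}\sum_{t=1}^Tf_t(x).\tag{2}$$
A pair $(\theta,\sigma)\in(0,1)^2$ is *attainable* if some algorithm has $\mathbf E[\text{Net-Reg}(T)]=\tilde{\mathcal O}(T^\theta)$ and $\mathbf E[\text{Glo-Reg}(T)]=\tilde{\mathcal O}(T^\sigma)$ against every adversary.

**Assumption 1.** The set $\mathbb X$ is closed and convex, and $r\mathbb B\subseteq\mathbb X\subseteq\mathbb B$ for some $r>0$.

**Assumption 2.** Each $f_{i,t}$ is differentiable, and for all $x,x'\in\mathbb X$,
$$|f_{i,t}(x)|\le1,\qquad\|\nabla f_{i,t}(x)\|\le1,\qquad\|\nabla f_{i,t}(x)-\nabla f_{i,t}(x')\|\le\|x-x'\|.$$

**Assumption 3.** The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.

**Assumption 4.** The agents know their labels and $n$, $B$, $T$. They share a random source that is fresh at each iteration.

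**Remark 1.** The unit constants in Assumptions 1 and 2 are obtained by rescaling. Assumption 4 is not needed in [1]; our lower bounds hold even with it and with unlimited communication. As in [16], the metrics (1)–(2) charge every queried point. In [1], only a decision is charged, and the queries lie within a distance $\delta_t$ of it. The two conventions differ by $\mathcal O(\sum_t\delta_t)$, which is within the regret bounds of [1]. Theorem 4 covers an uncharged second query at an arbitrary location.

## III. Compressed Distributed Sliding Algorithm with One-Point Bandit Feedback

This section introduces the common structure of both algorithms and analyzes the case $k=1$.

### A. Algorithm Description

The algorithm has parameters $h,\delta,\eta,\alpha\in(0,1)$ and $\beta>0$.

*Communication.* All agents use the shared randomness to play the same points. Agent $i$ forms a number $o_{i,t}\in[-1,1]$ from its observation and draws a bit $b_{i,t}\in\{-1,1\}$ with mean $o_{i,t}$. Let $D=nB$. At every iteration, each agent broadcasts the bits it knows from the last $D$ iterations. This takes at most $2n^2B$ bits, regardless of $p$ and $T$.

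By Assumption 3, the set of agents that know a given bit grows in every window of $B$ iterations until it is $[n]$. Thus everyone knows $\bar b_t=\frac1n\sum_ib_{i,t}$ at iteration $t+D$. Following [17], we absorb this delay by running one copy of the algorithm for each residue of $t$ modulo $D$. We describe one copy and omit the index $t$.

*Targets.* We fix probability measures $\nu_1,\dots,\nu_N$ on $\mathbb X$ of two kinds.

- For each $z$ in an $h$-net of $\mathbb X$ of size at most $Ch^{-p}$, the uniform law on $(1-h)z+hr\mathbb B$ is an *interior target*.
- For each $\omega$ in an $h$-net of $2\mathbb S$ of size at most $Ch^{1-p}$, the point mass at $\mathcal P_{\mathbb X}(\omega)$ is a *boundary target*. This construction comes from polytope approximation [18].

*Sampling.* The state consists of a center $y\in\mathbb X$ and a positive probability vector $(q_0,\dots,q_N)$. Put $\bar q=1-q_0$ and $w=\sum_{j\ge1}q_j\nu_j$. Let $Z\sim w/\bar q$, and let $\tau$ be an independent exponential variable of rate $\bar q$. Define
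$$x^\circ=y+e^{-q_0\tau}(Z-y),\qquad x^\bullet=\begin{cases}Z,&\tau\le h,\\x^\circ,&\tau>h,\end{cases}\tag{3}$$
with laws $\mu^\circ$ and $\mu^\bullet$. The agents draw $\tilde x$ from
$$\mu=\frac1T\,\mathrm{Unif}(\mathbb X)+\Big(1-\frac1T\Big)\frac{\mu^\circ+\mu^\bullet}2.\tag{4}$$
Because of the component $\mu^\bullet$, the density $\rho_j=d\nu_j/d\mu$ exists for every $j\in[N]$.

*Estimators.* The quantities to be controlled are the gains
$$\gamma_0=\mu[\langle\nabla f_t(x),x-y\rangle],\qquad\gamma_j=\mu[f_t]-\nu_j[f_t],\quad j\in[N].\tag{5}$$
The first is the first-order regret against the center. The others are the global regrets against the targets. The law (4) is designed so that $\sum_{j\ge0}q_j\gamma_j$ is nearly zero.

With $u$ uniform on $\mathbb S$, the agents play $x^1=(1-\delta)\tilde x+\delta ru$ and set $o_i=f_{i,t}(x^1)$. Using the gradient estimator of [19], they compute
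$$\hat\nabla=\frac p{r\delta}\bar bu,\qquad\hat\gamma_j=(1-\rho_j(\tilde x))\bar b,\qquad V_j=\mu[\rho_j^2],\qquad\Gamma=\frac p{r\delta}.\tag{6}$$

*Update.* Let $\hat\gamma_0=\langle\hat\nabla,\tilde x-y\rangle$ and $V_0=4\Gamma^2$. For $j=0,\dots,N$, put
$$\zeta_j=\eta(\hat\gamma_j-\beta\mathbf 1_{\{j\ge1\}}),\qquad v_j=2\eta^2(V_j+\beta^2).$$
The new state is
$$y^+=\mathcal P_{\mathbb X}(y-\alpha\hat\nabla),\qquad q_j^+\propto q_j(1+\zeta_j+\zeta_j^2+3v_j).\tag{7}$$
The variance bonus follows the idea of Exp3.P [20], the quadratic factor follows [21], and the unbalanced initialization below follows [13].

**Algorithm 1** (Compressed Distributed Sliding Algorithm with One-Point Bandit Feedback).

Initialize each copy with $y=0$, $q_0=1-1/T$ and $q_j=1/(NT)$ for $j\in[N]$. For $t=1,\dots,T$, each agent $i$ does the following with copy $t\bmod D$.

1. Broadcast and receive bits.
2. If $t>D$, apply (6)–(7) to the data of iteration $t-D$.
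3. Draw $\tilde x\sim\mu$ and $u$, play $x^1$, and generate $b_{i,t}$.

### B. Performance Analysis

For exponents $1/2\le\theta\le\sigma<1$, we use
$$h=T^{(\sigma-1)/2},\qquad\eta=T^{-\sigma},\qquad\alpha=T^{-\theta},\qquad\delta=T^{\theta-1}.\tag{8}$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\theta\in[3/4,1)$ and $\sigma=\max\{\theta,1-2\theta/(p+2)\}$. Then Algorithm 1 with (8) and $\beta=3h^2$ satisfies*
$$\mathbf E[\text{Net-Reg}(T)]=\mathcal O(T^\theta\log^3T),\qquad\mathbf E[\text{Glo-Reg}(T)]=\mathcal O(T^\sigma\log^3T).\tag{9}$$

*Proof.* See Appendix B. ∎

**Remark 2.** The choice $\theta=3/4$ retains the first-order exponent of [1] and adds a sublinear global regret bound. This answers Question 1.

## IV. Compressed Distributed Sliding Algorithm with Two-Point Bandit Feedback

This section uses the second query to compare nearby points, which reduces the variance of the estimated gains.

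### A. Algorithm Description

Let $a_l=2^{1-l}$, and let $H$ be the largest integer with $a_H\ge h$. At each iteration, draw a shift uniformly from $[0,1)^p$. For $l\in[H]$, let $\mathcal D_l$ be the partition of $\mathbb X$ induced by the shifted grid of cubes of side $a_l$. Let $\mathcal D_0=\{\mathbb X\}$. These partitions are nested, and the cells of $\mathcal D_l$ have diameter at most $\sqrt p\,a_l$. Define
$$\rho_{j,l}(x)=\frac{\nu_j(A)}{\mu(A)}\quad\text{for }x\in A\in\mathcal D_l,\qquad\rho_{j,H+1}=\rho_j.$$
Related multiscale estimators appear in [22], [23].

**Algorithm 2** (Compressed Distributed Sliding Algorithm with Two-Point Bandit Feedback).

Proceed as in Algorithm 1, but play $x^1=\tilde x$ and choose one of the following steps by a fair coin.

1. *Gradient step.* Play $x^2=(1-\delta)\tilde x+\delta ru$. Use $\hat\gamma_j=0$ for $j\in[N]$, and
$$\hat\nabla=\frac{2p}{r\delta}\|x^2-x^1\|\,\bar b\,u.\tag{10}$$
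2. *Comparison step.* Draw $l$ uniformly from $\{0,\dots,H\}$. Draw $x^2$ from $\mu$ conditioned on the cell of $\mathcal D_l$ that contains $\tilde x$. Use $\hat\nabla=0$, and
$$\hat\gamma_j=2(H+1)\rho_{j,l+1}(\tilde x)\|x^2-x^1\|\,\bar b,\qquad j\in[N].\tag{11}$$

In both steps, $o_i=(f_{i,t}(x^2)-f_{i,t}(x^1))/\|x^2-x^1\|$. The update (7) is applied with
$$\Gamma=\frac{4p}r,\qquad V_j=2p(H+1)\sum_{l=0}^Ha_l^2\,\mu[\rho_{j,l+1}^2],\quad j\in[N].\tag{12}$$

### B. Performance Analysis

**Theorem 2.** *Suppose Assumptions 1–4 hold. Let $\theta\in[1/2,1)$ and $\sigma=\max\{\theta,1-2\theta/p\}$. Then Algorithm 2 with (8) and $\beta=3h^2$ satisfies (9). The bounds also hold if only the first point is charged.*

*Proof.* See Appendix C. ∎

**Remark 3.** For $p\le2$ and $\theta=1/2$, both regrets are $\tilde{\mathcal O}(\sqrt T)$. Thus, for planar losses such as those in the localization example of [1], a global guarantee costs only logarithmic factors. Both algorithms keep $N=\mathcal O(T^\theta)$ weights per copy. We assume that the integrals defining $\rho_j$, $\rho_{j,l}$ and $V_j$ are evaluated exactly, and we make no claim about running time.

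## V. Worst-Case Example

To show that the trade-off is unavoidable, we hide a narrow well in a shallow bowl. This follows the pattern of the lower bounds in [13]–[15].

Let $h\in(0,1]$ and $c_0=r^2/512$. Choose $M\ge ch^{-p}$ disjoint open balls $\mathcal B_j$, with centers $z_j$ and radius $rh/4$, inside $\{x:r/2\le\|x\|\le r\}$. Define
$$f^0(x)=c_0h^2\|x\|^2,\qquad\varphi_j(x)=2c_0h^2\Big[1-\frac{16\|x-z_j\|^2}{r^2h^2}\Big]_+^2,\qquad f^j=f^0-\varphi_j.\tag{13}$$
In instance $j\in\{0,\dots,M\}$, each local loss is $f^j$ plus an independent random affine function. Searching the balls costs first-order regret in instance 0. Failing to search them costs global regret in the other instances.

**Theorem 3.** *Suppose Assumption 1 holds. Let $d=p+2$ if $k=1$, and $d=p$ if $k=2$. Consider any algorithm, with unlimited communication allowed. Suppose $R\ge1$ and $\mathbf E[\text{Net-Reg}(T)]\le R$ for every fixed sequence of convex losses satisfying Assumption 2. Then $R\ge c\sqrt T$, and some fixed sequence satisfying Assumption 2 has*
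$$\mathbf E[\text{Glo-Reg}(T)]\ge c\max\{TR^{-2/d},\,T^{d/(d+2)},\,\sqrt T\}.\tag{14}$$

**Corollary 1.** *Suppose Assumptions 1–4 hold. With two-point feedback, $(\theta,\sigma)$ is attainable if and only if*
$$\theta\ge\frac12\quad\text{and}\quad\sigma\ge\max\Big\{\frac12,\ \frac p{p+2},\ 1-\frac{2\theta}p\Big\}.\tag{15}$$
*With one-point feedback, $p\ge4$ and $\theta\ge3/4$, it is attainable if and only if $\sigma\ge\max\{\frac{p+2}{p+4},1-\frac{2\theta}{p+2}\}$.*

*Proof.* See Appendix D for both statements. ∎

The next result shows that the conflict persists when the second query is not charged.

**Theorem 4.** *Suppose Assumptions 1–4 hold. Let each agent query two arbitrary points, and let (1)–(2) be evaluated on the first points only. Then $(\theta,\sigma)$ is attainable if and only if*
$$\theta\ge\frac12\quad\text{and}\quad\sigma\ge\max\Big\{\frac12,\ \frac p{p+2},\ \min\Big\{1-\frac{2\theta}p,\frac{p+2}{p+4}\Big\}\Big\}.\tag{16}$$

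*Proof.* See Appendix E. ∎

**Remark 4.** In both (15) and (16), the individually optimal exponents are $\theta=1/2$ and $\sigma=\max\{1/2,p/(p+2)\}$. They are jointly attainable exactly when $p\le2$. For $p=3$, the optimal pairs form the segment from $(1/2,2/3)$ to $(3/5,3/5)$. This answers Questions 2 and 3 for two-point feedback.

## VI. Conclusions

This paper studied first-order and global regret jointly under bandit feedback. With two-point feedback, we determined all attainable pairs of exponents, whether or not the second query is charged. The optimal rates are compatible in dimensions one and two, and they conflict polynomially in every higher dimension. With one-point feedback, our bounds match for $p\ge4$ and $\theta\ge3/4$. We have not settled the remaining one-point cases or the extension to time-varying inequality constraints.

## Appendix

### A. Useful Lemmas

We use (8) throughout this subsection, so $T^{-1/4}\le h<1$. We first show that the targets approximate the best decision to second order, even when it lies on the boundary.

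**Lemma 1.** *If $F$ is a sum of at most $T$ of the functions $f_t$, then $\min_j\nu_j[F]\le\min_{\mathbb X}F+5Th^2$.*

*Proof.* Let $x^*$ minimize $F$ on $\mathbb X$. Some interior target is supported within distance $3h$ of $x^*$. If $\nabla F(x^*)=0$, smoothness gives the claim.

Otherwise, $e=-\nabla F(x^*)/\|\nabla F(x^*)\|$ is an outer normal to $\mathbb X$ at $x^*$. Choose $s\ge1$ with $\omega^*=x^*+se\in2\mathbb S$, so that $\mathcal P_{\mathbb X}(\omega^*)=x^*$. Take a net point $\omega$ with $\|\omega-\omega^*\|\le h$, and put $z=\mathcal P_{\mathbb X}(\omega)$. Then $\|z-x^*\|\le h$ and $\langle\omega-z,x^*-z\rangle\le0$. Hence
$$s\langle e,x^*-z\rangle=\langle\omega^*-\omega,x^*-z\rangle+\langle\omega-z,x^*-z\rangle-\|x^*-z\|^2\le h^2.$$
Thus $\langle\nabla F(x^*),z-x^*\rangle\le Th^2$, and smoothness gives $F(z)\le F(x^*)+\frac32Th^2$. ∎

The next lemma states that sliding balances the gains.

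**Lemma 2.** *The gains (5) satisfy $\sum_{j=0}^Nq_j\gamma_j\le3\bar qh^2+6/T$.*

*Proof.* Fix $Z$ and let $\phi(s)=f_t(y+e^{-q_0s}(Z-y))$. Integration by parts gives $\mathbf E[\phi'(\tau)]=\bar q(\mathbf E[\phi(\tau)]-\phi(0))$. Moreover, $\phi'(\tau)=-q_0\langle\nabla f_t(x^\circ),x^\circ-y\rangle$. Averaging over $Z$ yields
$$w[f_t]=\mu^\circ[\chi],\qquad\text{where }\chi(x)=\bar qf_t(x)+q_0\langle\nabla f_t(x),x-y\rangle.$$
Therefore $\sum_jq_j\gamma_j=\mu[\chi]-\mu^\circ[\chi]$.

The function $\chi$ is 3-Lipschitz on $\mathbb X$, so the uniform component of (4) contributes at most $6/T$. The points $x^\bullet$ and $x^\circ$ differ with probability at most $\bar qh$, and then by at most $2h$. Since $\mu^\bullet$ has weight at most $1/2$, it contributes at most $3\bar qh^2$. ∎

Sliding can reduce the probability of sampling near a given target by a factor of order $h$. However, the displaced mass explores other targets on the same ray. The next two lemmas quantify this effect. They play the role of the graph inequality used for bandits with side observations [24].

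**Lemma 3.** *Let $\psi:\mathbb R^p\to[0,\bar\psi]$ be Borel and vanish outside $y+b\mathbb B$. For $\lambda\in(0,1]$, put*
$$\Psi(x)=\int_0^\infty e^{-s}\psi\big(y+e^{\lambda s}(x-y)\big)\,ds.$$
*Then, for every $m>0$,*
$$\int\frac{\psi}{m+\Psi}\,dx\le\mathrm{vol}(b\mathbb B)\big(1+p\log(1+\bar\psi/m)\big).$$

*Proof.* Restrict both functions to a ray from $y$, with radial coordinate $\varrho>0$. A change of variables gives
$$\Psi(\varrho)=\lambda^{-1}\varrho^{1/\lambda}\int_\varrho^\infty\psi(v)v^{-1-1/\lambda}\,dv.$$
Thus $\Psi$ is locally absolutely continuous, and $\psi=\Psi-\lambda\varrho\Psi'$ almost everywhere. With $\ell=\log(1+\Psi/m)$, this implies $\psi/(m+\Psi)\le1-\lambda\varrho\ell'$.

Since $0\le\ell\le\log(1+\bar\psi/m)$, integration by parts gives
$$\int_0^b\frac{\psi}{m+\Psi}\varrho^{p-1}d\varrho\le\int_0^b(1+\lambda p\ell)\varrho^{p-1}d\varrho.$$
Integrating over directions completes the proof. ∎

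**Lemma 4.** *For every state $(y,q)$ and every $l\in[H]$,*
$$\sum_{j=1}^Nq_j\mu[\rho_j^2]\le Ch^{-p}\log T,\tag{17}$$
$$\mathbf E_{\rm shift}\sum_{j=1}^Nq_j\mu[\rho_{j,l}^2]\le Ca_l^{-p}\log T.\tag{18}$$

*Proof.* Since $\mathbf P(\tau\le h)\ge\bar qh/2$, (4) gives
$$\mu\ge\frac h8w,\qquad\mu\ge\frac14\mu^\circ+\frac1T\mathrm{Unif}(\mathbb X).\tag{19}$$
From (3), for every Borel set $A$,
$$\mu^\circ(A)=\int_0^\infty e^{-\bar qs}\,w\{z:y+e^{-q_0s}(z-y)\in A\}\,ds.\tag{20}$$
We apply Lemma 3 twice, each time with $\lambda=q_0$.

(i) By (19), $\rho_j\le8/(hq_j)$. Hence $q_j\mu[\rho_j^2]=q_j\nu_j[\rho_j]\le8/h$. The at most $Ch^{1-p}$ boundary targets therefore contribute at most $Ch^{-p}$ to (17).

For an interior target, let $\psi_j\le Ch^{-p}$ be its Lebesgue density. Let $\psi=\sum q_j\psi_j$, summed over the interior targets. The change of variables in (20) produces the factor $e^{pq_0s}\ge1$, so $\mu^\circ\ge\Psi\,dx$. By (19), $\mu\ge\frac14(m+\Psi)\,dx$ on $\mathbb X$, where $m=1/(T\,\mathrm{vol}\,\mathbb X)$. The interior targets thus contribute at most
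$$\sum_jq_j\int\frac{4\psi_j^2}{m+\Psi}\,dx\le Ch^{-p}\int\frac\psi{m+\Psi}\,dx\le Ch^{-p}\log T.$$
This proves (17).

(ii) Write $a=a_l$, $Q=[-\frac12,\frac12)^p$ and $A_x=x+aQ$. Now let $\psi(x)=w(A_x)\le1$. Since $\nu_j(A)^2\le\nu_j(A)$, the left side of (18) is at most
$$\mathbf E_{\rm shift}\sum_{A\in\mathcal D_l}\frac{w(A)}{\mu(A)}=a^{-p}\int_K\frac{\psi(x)}{\mu(A_x)}\,dx,\qquad K=\mathbb X+a\overline Q.\tag{21}$$
The set $K\setminus(1-h)K$ has volume at most $Ch$. By (19), the integrand is at most $8/h$, so this set contributes at most $C$ to the integral.

Next let $x\in(1-h)K$, and write $x=(1-h)(z+av)$ with $z\in\mathbb X$ and $v\in\overline Q$. Then $A_x\cap\mathbb X$ contains the open ball with center $(1-h)z$ and radius $\min\{ha/2,hr\}\ge rh^2/2$. The uniform component of $\mu$ therefore gives $A_x$ mass at least $m=(rh^2/2)^p/T$.

Finally, the contraction $z\mapsto y+e^{-q_0s}(z-y)$ maps $A_{y+e^{q_0s}(x-y)}$ into $A_x$. Hence (20) gives $\mu^\circ(A_x)\ge\Psi(x)$, and so $\mu(A_x)\ge\frac14(m+\Psi(x))$ on $(1-h)K$. Lemma 3 bounds the remaining part of the integral in (21) by $C\log T$. ∎

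The next lemma allows the update (7) to handle signed estimators through their second moments alone.

**Lemma 5.** *Let $\mathbf E[\zeta]=m\le1/3$ and $\mathbf E[\zeta^2]\le v$. Then $Y=1+\zeta+\zeta^2+3v$ is positive, $\mathbf E[Y]\le1+m+4v$, and $\mathbf E[1/Y]\le e^{-m}$.*

*Proof.* The first two claims are immediate. Let $A=1+3v$ and $x=\zeta/A$. Then $Y\ge A(1+x+x^2)$ and $(1+x+x^2)(1-x+x^2)\ge1$. Consequently,
$$\mathbf E[1/Y]\le A^{-1}(1-m/A+v/A^2).$$
The right side is at most $1-m$ exactly when $m(A-1/A)+v/A^2\le3v$. This holds because $0\le A-1/A\le6v$ and $m\le1/3$. ∎

We now reduce both regret bounds to properties of the estimators. Let $\mathcal F_t$ be generated by the history before iteration $t$, the losses of iteration $t$, and the shift of iteration $t$ if there is one. Write $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$.

**Lemma 6.** *Suppose the agents use the initialization of Algorithm 1 together with (4), (7) and (8). Suppose that the following hold at every iteration.*

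- *(a) Each charged point is within $2\delta$ of a random point whose law given $\mathcal F_t$ is $\mu$.*
- *(b) $\|\hat\nabla\|\le\Gamma$, where $1\le\Gamma\le CT^{\theta-1/2}$, and $\|\mathbf E_t[\hat\nabla\mid\tilde x]-\nabla f_t(\tilde x)\|\le C\delta$.*
- *(c) $|\mathbf E_t[\hat\gamma_j]-\gamma_j|\le C\delta$ and $\mathbf E_t[\hat\gamma_j^2]\le V_j$ for $j\in[N]$, where $V_j$ is $\mathcal F_t$-measurable.*
- *(d) $3h^2\le\beta\le Ch^2$ and $\mathbf E\sum_{j\ge1}q_j(8\eta V_j+3h^2-\beta)\le C\delta\log^3T$.*

*Then (9) holds, and it holds separately for each sequence of charged points.*

*Proof.* Both metrics are subadditive over the $D$ copies and over the point index $s$. It therefore suffices to treat one copy and one charged point $x_t$ per iteration. Sums over $t$ run over the iterations of this copy. We may assume that $T$ exceeds a constant, since otherwise (9) is trivial.

(i) We first bound the cumulative gains. By (b), condition (c) also holds for $j=0$. Put
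$$m_{j,t}=\mathbf E_t[\zeta_{j,t}],\qquad Y_{j,t}=1+\zeta_{j,t}+\zeta_{j,t}^2+3v_{j,t}.$$
Then $\mathbf E_t[\zeta_{j,t}^2]\le v_{j,t}$ and $m_{j,t}\le C\eta\le1/3$.

Let $\pi$ be the initial weight vector and $\Phi=\sum_j\pi_j\prod_tY_{j,t}$. By (7), $\log\Phi=\sum_t\log\sum_jq_{j,t}Y_{j,t}$. Lemmas 2 and 5 give
$$\mathbf E_t\sum_jq_j(Y_j-1)\le\eta\Big(\frac6T+C\delta+8\eta(V_0+\beta^2)+\sum_{j\ge1}q_j(8\eta V_j+3h^2-\beta)\Big).$$
Here $\eta(V_0+\beta^2)\le CT^{2\theta-1-\sigma}\le C\delta$. Using (d), $\log x\le x-1$ and $\delta T=T^\theta$, we obtain
$$\mathbf E[\log\Phi]\le C\eta T^\theta\log^3T.\tag{22}$$

Define $U_j=\prod_te^{m_{j,t}}/Y_{j,t}$. Successive conditioning and Lemma 5 give $\mathbf E[U_j]\le1$. By Jensen's inequality, $\mathbf E[\log U_0]\le0$ and $\mathbf E[\max_{j\ge1}\log U_j]\le\log N$. Furthermore, the definition of $\Phi$ gives
$$\sum_tm_{j,t}\le\log U_j+\log(1/\pi_j)+\log\Phi.$$
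We have $\log(1/\pi_0)\le2/T$, and $\log(1/\pi_j)\le C\log T$ for $j\ge1$. Dividing by $\eta$ and using (c) and (22) yields
$$\mathbf E\sum_t\gamma_{0,t}\le CT^\theta\log^3T,\tag{23}$$
$$\mathbf E\max_{j\ge1}\sum_t\gamma_{j,t}\le\beta T+CT^\sigma\log T+CT^\theta\log^3T.\tag{24}$$

(ii) By (a) and Lemma 1, the expected global regret is at most the left side of (24) plus $2\delta T+5Th^2$. Since $Th^2=T^\sigma$, the second bound in (9) follows.

(iii) Let $\bar x_t$ be the point provided by (a), and put $e_t=\nabla f_t(\bar x_t)-\hat\nabla_t$. For $x\in\mathbb X$, the map $z\mapsto\langle\nabla f_t(z),z-x\rangle$ is 3-Lipschitz. Hence
$$\langle\nabla f_t(x_t),x_t-x\rangle\le6\delta+\langle\nabla f_t(\bar x_t),\bar x_t-y_t\rangle+\langle\hat\nabla_t,y_t-x\rangle+\langle e_t,y_t-x\rangle.$$
The first inner product on the right has conditional mean $\gamma_{0,t}$, so (23) bounds its expected sum.

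For the second, the projected gradient inequality [25] gives, for every $x\in\mathbb X$,
$$\sum_t\langle\hat\nabla_t,y_t-x\rangle\le\frac1{2\alpha}+\frac{\alpha\Gamma^2T}2\le CT^\theta.$$

For the third, (a) and (b) give $\|\mathbf E_t[e_t]\|\le C\delta$ and $\|e_t\|\le2\Gamma$. Orthogonality of martingale differences then gives
$$\mathbf E\sup_{x\in\mathbb X}\sum_t\langle e_t,y_t-x\rangle\le\mathbf E\sum_t\langle e_t,y_t\rangle+\mathbf E\Big\|\sum_te_t\Big\|\le C\delta T+2\Gamma\sqrt T\le CT^\theta.$$
Adding these estimates proves the first bound in (9). ∎

### B. Proof of Theorem 1

We verify the conditions of Lemma 6. The point $x'=(1-\delta)\tilde x+\delta ru$ lies in $\mathbb X$ and is within $2\delta$ of $\tilde x$. This gives (a).

By smoothness, $f_t(x')$ differs from $f_t(\tilde x)+\delta\langle\nabla f_t(\tilde x),ru-\tilde x\rangle$ by at most $2\delta^2$. Since $\mathbf E[u]=0$ and $\mathbf E[uu^{\mathsf T}]=I/p$,
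$$\Big\|\frac p{r\delta}\mathbf E_u[f_t(x')u]-\nabla f_t(\tilde x)\Big\|\le\frac{2p\delta}r.\tag{25}$$
Given $\mathcal F_t$, $\tilde x$ and $u$, the variable $\bar b\in[-1,1]$ has mean $f_t(x')$. Also, $\Gamma=(p/r)T^{1-\theta}\le(p/r)T^{\theta-1/2}$ because $\theta\ge3/4$. This gives (b).

We have $\mu[(1-\rho_j)f_t]=\gamma_j$ and $\mu[|1-\rho_j|]\le2$, so the bias of $\hat\gamma_j$ is at most $4\delta$. Its second moment is at most $\mu[(1-\rho_j)^2]\le V_j$. This gives (c).

Finally, $\eta=1/(Th^2)$, and the choice of $\sigma$ implies $h^{-(p+2)}\le T^\theta$. By (17), $\eta\sum_{j\ge1}q_jV_j\le C\delta\log T$, which gives (d). ∎

### C. Proof of Theorem 2

We again verify the conditions of Lemma 6. The point $x^1$ has conditional law $\mu$. In a comparison step, so does $x^2$. In a gradient step, $x^2$ is within $2\delta$ of $\tilde x$. This gives (a) for each point.

Given $\mathcal F_t$ and the shared draws, $\|x^2-x^1\|\bar b$ has mean $f_t(x^2)-f_t(x^1)$. Hence (10), (25) and $\mathbf E[u]=0$ give (b).

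In a comparison step at level $l$, the two points are conditionally independent and identically distributed given their cell of $\mathcal D_l$. The $\mu$-average of $\rho_{j,l+1}$ over that cell is $\rho_{j,l}$. Therefore $\rho_{j,l+1}(x^1)f_t(x^2)$ has mean $\mu[\rho_{j,l}f_t]$. Since $\rho_{j,0}=1$, (11) gives
$$\mathbf E_t[\hat\gamma_j]=\sum_{l=0}^H\mu[(\rho_{j,l}-\rho_{j,l+1})f_t]=\mu[f_t]-\nu_j[f_t]=\gamma_j.$$
At level $l$ we have $\|x^2-x^1\|^2\le pa_l^2$, so $\mathbf E_t[\hat\gamma_j^2]\le V_j$ by (12). This gives (c).

The shift is independent of the state, $a_H<2h$, and $H\le C\log T$. Lemma 4 therefore yields
$$\mathbf E\sum_{j\ge1}q_jV_j\le C\log^2T\sum_{l=0}^Ha_l^{2-p}\le C\max\{1,h^{2-p}\}\log^3T.$$
The choice of $\sigma$ implies $h^{-p}\le T^\theta$ and $h^{-2}=T^{1-\sigma}\le T^\theta$. Multiplying by $\eta=1/(Th^2)$ gives (d). ∎

### D. Proofs of Theorem 3 and Corollary 1

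(i) Let all local losses equal $\epsilon_tx_1$, where $x_1$ is the first coordinate and the $\epsilon_t$ are independent uniform signs. Both expected regrets are at least $r\mathbf E|\sum_t\epsilon_t|\ge c\sqrt T$. This proves the two $\sqrt T$ bounds.

(ii) We next specify the instances of Section V. Fix a smooth, even, nonnegative function $\psi$ on $\mathbb R^{p+1}$, supported in the ball of radius $1/4$, with $\int\psi^2=1$. Let the vectors $\xi_{i,t}$ be independent with density $\psi^2$. In instance $j$, set
$$f_{i,t}(x)=f^j(x)+\langle\xi_{i,t},(1,x)\rangle.$$
From (13), $0\le\varphi_j\le h^2/256$, $\|\nabla\varphi_j\|\le h/32$, and $\nabla\varphi_j$ is $\frac12$-Lipschitz. Thus Assumption 2 holds, and the losses of instance 0 are convex. Let $\mathbf P_j$ be the joint law of the algorithm's randomness and all observations in instance $j$.

The noise has mean zero and is independent of the points played in the same iteration. Taking $x=0$ in (1) and using $\langle\nabla f^0(z),z\rangle=2c_0h^2\|z\|^2$, we obtain
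$$\mathbf E_0\big[\#\{\text{charged points of norm at least }r/4\}\big]\le C\min\{T,R/h^2\}.\tag{26}$$

(iii) We now bound the information in the observations. Say that $(i,t)$ *visits* $\mathcal B_j$ if one of its points lies in $\mathcal B_j$. Given these points, choose an affine function $\langle\Delta,(1,x)\rangle$ that agrees with $-\varphi_j$ on them. We can take $\Delta=0$ if there is no visit. For a visit with $k=1$, a constant function gives $\|\Delta\|\le h^2$. For a visit with $k=2$, linear interpolation gives $\|\Delta\|\le h$.

Passing from instance 0 to instance $j$ has the same effect on this observation as shifting $\xi_{i,t}$ by $\Delta$. The Hellinger affinity $\int\sqrt{dP\,dQ}$ does not decrease under measurable maps. The affinity of the two conditional observation laws is therefore at least
$$\int\psi(\xi)\psi(\xi-\Delta)\,d\xi\ge1-\kappa^j_{i,t},\qquad\kappa^j_{i,t}=\tfrac12\|\nabla\psi\|_{L^2}^2\|\Delta\|^2.$$
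Let $I_j=\sum_{i,t}\kappa^j_{i,t}$. Since the balls are disjoint and $M\ge ch^{-p}$, (26) gives
$$\frac1M\sum_{j=1}^M\mathbf E_0[I_j]\le C\min\{Th^{d+2},Rh^d\}.\tag{27}$$

(iv) Order the observations by iteration and then by agent. Each $\kappa^j_{i,t}$ is determined before the corresponding observation. Define an auxiliary law $\mathbf P'_j$ as follows. An observation is generated from instance $j$ if the running sum of the $\kappa^j_{i,t}$, including the current term, is at most $1/32$. Otherwise it is generated from instance 0.

The affinity between $\mathbf P_0$ and $\mathbf P'_j$ is at least $31/32$. Indeed, backward induction shows that, with remaining budget $b$, the conditional affinity of the remaining observations is at least $1-b$, because $(1-\kappa)(1-b+\kappa)\ge1-b$ for $0\le\kappa\le b$. The total variation distance between the two laws is thus at most $\sqrt{1-(31/32)^2}\le1/4$.

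The laws $\mathbf P'_j$ and $\mathbf P_j$ agree on $\{I_j\le1/32\}$. By Markov's inequality, every event $E$ satisfies
$$\mathbf P_j(E)\ge\mathbf P_0(E)-32\,\mathbf E_0[I_j]-\tfrac14.$$
Let $E_j$ be the event that at most $nT/2$ pairs visit $\mathcal B_j$. There are at most $2nT$ visits in total, so at most four of these events fail on any outcome. Hence
$$\frac1M\sum_j\mathbf P_j(E_j)\ge\frac34-\frac4M-\frac{32}M\sum_j\mathbf E_0[I_j].\tag{28}$$
Choose $h=c\max\{T^{-1/(d+2)},R^{-1/d}\}$ with $c$ small enough. By (27) and (28), $\mathbf P_j(E_j)\ge1/2$ for some $j$.

Outside $\mathcal B_j$ we have $f^j\ge0$, whereas $\min_{\mathbb X}f^j\le f^j(z_j)\le-c_0h^2$. Comparing with a minimizer of $f^j$ in (2) gives $\mathbf E_j[\text{Glo-Reg}(T)]\ge c_0h^2T/4$. Some realization of the noise has at least this expected regret, which proves (14). ∎

For Corollary 1, necessity follows from Theorem 3. For sufficiency with $k=2$, apply Theorem 2 with $\theta$ replaced by $\max\{1/2,\min\{\theta,p/(p+2)\}\}$. With $k=1$ and $p\ge4$, apply Theorem 1 with $\theta$ replaced by $\min\{\theta,(p+2)/(p+4)\}$, which is at least $3/4$. ∎

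### E. Proof of Theorem 4

(i) For necessity, repeat Appendix D. The $\sqrt T$ bounds are unchanged, and (26) now counts first points only.

If $\|x^1_{i,t}\|<r/4$ and $(i,t)$ visits $\mathcal B_j$, then its two points are at least $r/4$ apart. Interpolation gives $\|\Delta\|\le Ch^2$, and so $\kappa^j_{i,t}\le Ch^4$. Every other visit has $\kappa^j_{i,t}\le Ch^2$, and its first point is counted in (26). Therefore (27) is replaced by
$$\frac1M\sum_j\mathbf E_0[I_j]\le C\min\{Th^{p+2},\ Rh^p+Th^{p+4}\}.$$
Take $h=c\max\{T^{-1/(p+2)},\min\{R^{-1/p},T^{-1/(p+4)}\}\}$. Step (iv) of Appendix D again gives global regret at least $c_0h^2T/4$, which proves that (16) is necessary.

(ii) For sufficiency, Theorem 2 attains every pair in (15). It remains to attain $\theta=1/2$ and $\sigma=(p+2)/(p+4)$.

Use Algorithm 2 with (8), but change the comparison step. Draw $J$ uniformly from $[N]$, draw $x^2\sim\nu_J$ independently of $x^1$, and set
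$$\hat\gamma_j=-2N\mathbf 1_{\{J=j\}}\|x^2-x^1\|\,\bar b.$$
In every update, use $V_j=8N$ for $j\in[N]$ and $\beta=3h^2+64\eta N$.

Only $x^1$ is charged, so conditions (a) and (b) of Lemma 6 hold as in Appendix C. The event that the step is a comparison with $J=j$ has probability $1/(2N)$. Hence $\mathbf E_t[\hat\gamma_j]=\gamma_j$ and $\mathbf E_t[\hat\gamma_j^2]\le8N$, which gives (c). Finally, $\eta=h^{p+2}$ and $N\le Ch^{-p}$, so $\beta\le Ch^2$. The sum in (d) is zero, and Lemma 6 completes the proof. ∎
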